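\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short proof of the error bound for the row-sampling randomised finite element method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

We consider the total error bound of Wu, Kamilis and Polydorides for a finite element system that is projected onto a subspace and then assembled from randomly sampled rows. We prove it by treating each of the two approximations as a fixed-point equation with a contractive matrix. For the projection, contractivity comes from the inequality $t^2\le t$ on $[0,1]$. For the sampling, it comes from the variance of a single rank-one matrix. The proof is self-contained and uses no eigenvalue perturbation theorem, no matrix concentration inequality and no result on oblique projections. It also gives more than the original statement: the factor multiplying the projection error is replaced by its square root, and the number of samples grows at most linearly, rather than quadratically, with the condition number of the projected stiffness matrix. We restore a square that is missing from the printed sample-size condition, and show that the statement is false without it.

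\section{Introduction}

We consider the randomised Finite Element Method (FEM) of Wu, Kamilis and Polydorides \cite{WKP}, designed for elliptic problems that must be solved quickly for many parameter fields. The method restricts the FEM system $Au=b$ to the span of the orthonormal columns of a matrix $\Psi$. This gives a small system $Gr=\Psi^Tb$, where $G=\Psi^TA\Psi=X^TX$ for a tall matrix $X$. An estimate $\hat G$ of $G$ is then built from $c$ rows of $X$, drawn in proportion to their squared norms, and $\hat G\hat r=\Psi^Tb$ is solved instead. With $\Pi=\Psi\Psi^T$, the main result of that work \cite[Theorem 4.6]{WKP} is that
\begin{equation}\label{target}
\|\Psi\hat r-u\|\le\frac{\lambda_{\max}(A)}{\lambda_{\min}(G)}\,\|u-\Pi u\|+\epsilon\|\Psi r\|
\end{equation}
with probability at least $1-\delta$, provided that
\begin{equation}\label{oldc}
c\ge\Bigl(1+\frac1\epsilon\Bigr)^2\,\frac{\|X\|_F^4-\|G\|_F^2}{\lambda_{\min}(G)^2\,\delta}.
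\end{equation}
In \eqref{oldc} we have corrected a misprint, which is discussed in Remark \ref{rem:misprint}.

The argument in \cite{WKP} splits the error into three parts. It derives a formula for $r$ from a least-squares problem, computes the variance of $\hat G$ entry by entry, and uses eigenvalue perturbation to bound $\lambda_{\min}(\hat G)$ from below. Two of its steps need repair. Markov's inequality is applied to a first moment, which under \eqref{oldc} gives a failure probability of $\sqrt\delta$; using the second moment mends this. More substantially, the two propositions that are combined bound the distance from $\Psi\hat r$ to $\Pi u$, and not to $u$. Writing $K$ for the eigenvalue ratio in \eqref{target}, they give the factor $1+K$ for the distance to $u$, or $\sqrt{1+K^2}$ if orthogonality is used.

Subsequent analyses concern other sampling schemes. Lung et al.\ \cite{LWKP} use leverage scores, and Polydorides et al.\ \cite{PWNVW} combine these with Bernoulli sampling and control variates. Both measure the sketching error by $\|\hat G^{-1}G-I\|$, which they control through a singular value decomposition and a matrix concentration inequality. Their sample sizes are logarithmic in $1/\delta$, but depend on how well the sampling distribution matches the leverage scores. We know of no later proof of \eqref{target} under \eqref{oldc}.

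Classical Galerkin theory offers one way to reach the stated factor. C\'ea's lemma does not suffice, since it involves $\lambda_{\min}(A)$ in place of $\lambda_{\min}(G)$. However, Xu and Zikatanov \cite{XZ} showed how to remove the additive one from such estimates with Kato's identity $\|I-P\|=\|P\|$ for a nontrivial projection $P$. That identity needs a proof of its own; see Szyld \cite{Szyld} for a survey and Carstensen \cite{Carstensen} for a direct treatment of the resulting constant. A more elementary device is used in approximate dynamic programming. If a projected fixed-point equation has contraction factor $\alpha$, then Pythagoras' theorem bounds its error by $(1-\alpha^2)^{-1/2}$ times the projection error; see Tsitsiklis and Van Roy \cite{TVR} and Yu and Bertsekas \cite{YB}.

Our proof is built on the two Richardson iteration matrices
\[
B=I-A/\lambda_{\max}(A)\qquad\text{and}\qquad H=I-G^{-1}\hat G .
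\]
Since $B^2\preceq B$, the Pythagorean device applies with $\alpha^2=1-1/K$. This bounds both deterministic errors at once, with no formula for $r$ and no oblique projection. The matrix $H$, unlike $\hat G^{-1}G-I$, is an average of independent centred terms. Its variance is given by the calculation of Drineas, Kannan and Mahoney \cite{DKM}, and in this instance the sampling probabilities cancel against the row norms. Markov's inequality, used as in the second-moment proofs for subspace embeddings \cite{MM,NN}, and the standard Neumann series then give invertibility and accuracy together, with no estimate of the spectrum of $\hat G$. Each of these tools is known. Our contribution is to combine them into a short and complete proof, which also improves both \eqref{target} and \eqref{oldc}.

Section \ref{sec:fem} fixes the setting and section \ref{sec:sim} describes the sketch and computes its variance. Section \ref{sec:err} bounds the errors and compares the outcome with the printed statement. The whole proof consists of Lemma \ref{lem:var}, Propositions \ref{prop:det} and \ref{prop:sim}, and their combination in Theorem \ref{thm:main}. The appendix deals only with the misprint.

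\section{Finite element method preliminaries}\label{sec:fem}

The underlying equation is $-\nabla\cdot p\nabla u=f$ on a bounded domain $\Omega\subset\mathbb R^d$, $d=2,3$, with a positive parameter $p$. It is discretised by piecewise linear functions on elements $\Omega_1,\dots,\Omega_k$, on which the parameter takes the values $p_1,\dots,p_k$. Once the Dirichlet values are imposed, or one nodal value is fixed in the Neumann case, there remains a system
\[
Au=b
\]
in $n$ unknowns with $A$ symmetric positive definite. From now on $u\in\mathbb R^n$ denotes its solution.

\subsection{Notation}

The Euclidean and spectral norms are both written $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$, so that $\|M\|\le\|M\|_F$. The trace is $\Tr$. For symmetric matrices, $\lambda_{\max}$ and $\lambda_{\min}$ are the extreme eigenvalues, and $M\preceq N$ means that $N-M$ is positive semi-definite. As in \cite{WKP}, $M_{(\ell)*}$ is row $\ell$ of $M$.

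\subsection{The stiffness matrix and its reduction}

Let $D\in\mathbb R^{kd\times n}$ hold the gradients of the shape functions, with $d$ rows for each element, and let $Z$ be the diagonal matrix that lists each weight $p_j|\Omega_j|$ a total of $d$ times. Then $A=Y^TY$ with $Y=Z^{1/2}D$. Fix $\Psi\in\mathbb R^{n\times\rho}$ with $\Psi^T\Psi=I$, and put
\[
\Pi=\Psi\Psi^T,\qquad X=Y\Psi,\qquad G=X^TX=\Psi^TA\Psi,\qquad K=\frac{\lambda_{\max}(A)}{\lambda_{\min}(G)} .
\]
The matrix $G$ is positive definite and $G\preceq\lambda_{\max}(A)I$, hence $K\ge1$. The reduced solution $r\in\mathbb R^\rho$ is defined by
\begin{equation}\label{galerkin}
Gr=\Psi^Tb .
\end{equation}
In \cite{WKP} it is introduced as the minimiser of $\|Xr-(Y^T)^\dagger b\|$. This is the same vector, because $Y^T(Y^T)^\dagger=I$ turns the normal equations into \eqref{galerkin}. The proofs below apply to every $Y$ of full column rank, every $\Psi$ with orthonormal columns and every $b$.

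\section{Sampling the reduced system}\label{sec:sim}

Write $x_\ell=X_{(\ell)*}^T$, so that $G=\sum_\ell x_\ell x_\ell^T$. Zero rows are never sampled and are omitted from all sums. For an integer $c\ge1$, draw independent indices $\ell_1,\dots,\ell_c$ from the distribution $\xi$ and form $\hat G$, where
\begin{equation}\label{sketch}
\xi_\ell=\frac{\|x_\ell\|^2}{\|X\|_F^2}=\frac{\|x_\ell\|^2}{\Tr G},
\qquad
\hat G=\frac1c\sum_{t=1}^c\frac{x_{\ell_t}x_{\ell_t}^T}{\xi_{\ell_t}} .
\end{equation}
When $\hat G$ is invertible the method returns $\Psi\hat r$, with $\hat r=\hat G^{-1}\Psi^Tb$.

\begin{lemma}\label{lem:var}
Let $H=I-G^{-1}\hat G$ and $\nu=\Tr(G)\Tr(G^{-1})-\rho$. Then $\E\|H\|_F^2=\nu/c$.
\end{lemma}

\begin{proof}
The matrix $G^{-1}\hat G$ is the average of $c$ independent copies of the rank-one matrix $W=(G^{-1}x_\ell)x_\ell^T/\xi_\ell$, with $\ell$ drawn from $\xi$. We have $\E W=I$ and
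\[
\E\|W\|_F^2=\sum_\ell\frac{\|x_\ell\|^2}{\xi_\ell}\,\|G^{-1}x_\ell\|^2
=\Tr(G)\Tr(G^{-1}GG^{-1})=\nu+\rho .
\]
Thus $\E\|W-I\|_F^2=\E\|W\|_F^2-\|I\|_F^2=\nu$, and averaging $c$ independent copies divides this variance by $c$.
\end{proof}

\section{Error analysis}\label{sec:err}

We pass from $u$ to $\Psi r$, and then from $\Psi r$ to $\Psi\hat r$. The first step is deterministic.

\begin{prop}\label{prop:det}
The reduced solution satisfies $\|u-\Psi r\|\le\sqrt K\,\|u-\Pi u\|$.
\end{prop}

\begin{proof}
The symmetric matrix $B=I-A/\lambda_{\max}(A)$ has its eigenvalues in $[0,1]$. Hence $B^2\preceq B$, and
\[
\|\Psi^TB\|^2=\lambda_{\max}(\Psi^TB^2\Psi)\le\lambda_{\max}(\Psi^TB\Psi)=1-1/K .
\]
Let $e=u-\Psi r$. Equation \eqref{galerkin} says that $\Psi^TAe=0$, that is, $\Psi^Te=\Psi^TBe$. By Pythagoras' theorem,
\[
\|e\|^2=\|(I-\Pi)e\|^2+\|\Psi^Te\|^2\le\|u-\Pi u\|^2+(1-1/K)\|e\|^2 ,
\]
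which rearranges to the claim.
\end{proof}

The second step accounts for the sampling.

\begin{prop}\label{prop:sim}
Let $\epsilon,\delta\in(0,1)$ and suppose that
\begin{equation}\label{newc}
c\ge\Bigl(1+\frac1\epsilon\Bigr)^2\,\frac{\Tr(G)\Tr(G^{-1})-\rho}{\delta}.
\end{equation}
Then, with probability at least $1-\delta$, the matrix $\hat G$ is invertible and $\|\Psi\hat r-\Psi r\|\le\epsilon\|\Psi r\|$.
\end{prop}

\begin{proof}
Put $\gamma=\epsilon/(1+\epsilon)$. Markov's inequality and Lemma \ref{lem:var} give $\mathbb P(\|H\|_F^2>\gamma^2)\le\nu/(c\gamma^2)\le\delta$. Outside this event $\|H\|\le\gamma<1$, so $\hat G=G(I-H)$ is invertible and
\[
\hat r=(I-H)^{-1}r=r+Hr+H^2r+\cdots .
\]
Therefore $\|\hat r-r\|\le\frac{\gamma}{1-\gamma}\|r\|=\epsilon\|r\|$, and multiplication by $\Psi$ preserves norms.
\end{proof}

Adding the two bounds gives the theorem of \cite{WKP} in a stronger form.

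\begin{theorem}\label{thm:main}
Let $\epsilon,\delta\in(0,1)$, and let $c$ satisfy \eqref{oldc} or merely the weaker condition \eqref{newc}. Then, with probability at least $1-\delta$, the matrix $\hat G$ in \eqref{sketch} is invertible and
\[
\|\Psi\hat r-u\|\le\sqrt{\frac{\lambda_{\max}(A)}{\lambda_{\min}(G)}}\;\|u-\Pi u\|+\epsilon\|\Psi r\| .
\]
In particular, \eqref{target} holds with that probability.
\end{theorem}

\begin{proof}
If $\lambda_1,\dots,\lambda_\rho$ are the eigenvalues of $G$, then
\[
\nu=\sum_{i\ne j}\frac{\lambda_i}{\lambda_j}\le\sum_{i\ne j}\frac{\lambda_i\lambda_j}{\lambda_{\min}(G)^2}
=\frac{\|X\|_F^4-\|G\|_F^2}{\lambda_{\min}(G)^2},
\]
so \eqref{oldc} implies \eqref{newc}. The bound follows from Propositions \ref{prop:det} and \ref{prop:sim} by the triangle inequality, and it implies \eqref{target} because $\sqrt K\le K$.
\end{proof}

The remarks below are not needed for the proof. The first two relate the theorem to the text of \cite{WKP}, and the last measures what has been gained.

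\begin{remark}\label{rem:misprint}
Condition \eqref{oldc} contains the square of
\[
\|X\|_F^2=\sum_\ell Z_{\ell\ell}\|(D\Psi)_{(\ell)*}\|^2 .
\]
The condition printed in \cite[Proposition 4.5]{WKP} contains instead the square of
\[
T=\sum_\ell Z_{\ell\ell}\|(D\Psi)_{(\ell)*}\| .
\]
The exponent is present in the variance calculation of that paper, and is dropped in the last line of the proof of its Proposition 3.3. That line is valid exactly when $T\ge\|X\|_F^2$. In this case the printed condition implies \eqref{oldc}, so Theorem \ref{thm:main} gives the statement as printed. In general the statement with $T$ is false, as shown in the appendix.
\end{remark}

\begin{remark}
The distribution in \eqref{sketch} is that of \cite[Proposition 3.3]{WKP}, on which the error analysis there is based. Algorithm 1 of that paper lists unsquared row norms. For this choice, or any other $\xi$ that is positive on the nonzero rows, our proof gives the same conclusion once the numerator $\nu$ in \eqref{newc} is replaced by $\sum_\ell\xi_\ell^{-1}\|x_\ell\|^2\|G^{-1}x_\ell\|^2-\rho$.
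\end{remark}

\begin{remark}
Let $\kappa(G)=\lambda_{\max}(G)/\lambda_{\min}(G)$. We always have $\nu\le\rho(\rho-1)\kappa(G)$, whereas the corresponding quantity in \eqref{oldc} is at least $2\kappa(G)^2$ whenever the largest eigenvalue of $G$ is repeated.

The factor $\sqrt K$, which can also be deduced from Kato's identity as in \cite{XZ}, is the best possible for general positive definite systems. To see this, take $t\ge0$, $\eta>0$ and
\[
A=\begin{pmatrix}1&t\\ t&t^2+\eta\end{pmatrix},\qquad
\Psi=\begin{pmatrix}1\\0\end{pmatrix},\qquad
u=\begin{pmatrix}0\\1\end{pmatrix}.
\]
Then $\hat G=G=1$ and $\hat r=r=t$. Hence $\|\Psi\hat r-u\|=\sqrt{1+t^2}\,\|u-\Pi u\|$, while $K\to1+t^2$ as $\eta\to0$.
\end{remark}

\section{Conclusions}

The total error bound for the row-sampling finite element method follows from two contraction estimates. The inequality $B^2\preceq B$ and Pythagoras' theorem control the reduction to the subspace. One variance identity, Markov's inequality and a geometric series control the sampling. The resulting bound amplifies the projection error by only $\sqrt{\lambda_{\max}(A)/\lambda_{\min}(G)}$, and its sample size depends on the model only through $\Tr(G)\Tr(G^{-1})-\rho$.

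\section*{Appendix}

\begin{proof}[Proof of the last assertion of Remark \ref{rem:misprint}]
Take a homogeneous Dirichlet problem with $d=2$ and $2\le\rho<n$. Dilate the domain and the mesh by a factor $s>0$, keep the values $p_j$, and replace $f(x)$ by $s^{-2}f(x/s)$. Then $Z$ becomes $s^2Z$ and $D$ becomes $s^{-1}D$. The eigenvectors of $D^TD$, from which \cite{WKP} selects $\Psi$, do not change, and neither do $A$, $b$, $X$ and $G$. However, $T$ becomes $sT$, so the printed condition reads
\[
c\ge\Bigl(1+\frac1\epsilon\Bigr)^2\,\frac{s^2T^2-\|G\|_F^2}{\lambda_{\min}(G)^2\,\delta}.
\]
For any $\epsilon,\delta\in(0,1)$ we can choose $s$ so that the right-hand side equals one. The condition then allows $c=1$. With one sample $\hat G$ has rank at most one, so it is singular with probability one, whatever the sampling distribution.

Using the pseudo-inverse of $\hat G$ does not save the statement. The shape functions are linearly independent, so every $b$ arises from some $f\in L^2(\Omega)$. Choose $b=A\Psi r$, where $r$ lies on none of the finitely many lines spanned by the $x_\ell$. Then $u=\Pi u=\Psi r$, and \eqref{target} asserts that $\|\hat r-r\|\le\epsilon\|r\|$. But $\hat r=\hat G^\dagger\Psi^Tb$ lies on one of those lines, which do not depend on $s$. The assertion therefore fails for every outcome once $\epsilon$ is small enough.
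\end{proof}

\end{document}
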